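# Rigidity of the Δ-Lipschitz-type Condition for Equilibrium Problems in p-uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which equilibrium problems satisfy the Δ-Lipschitz-type condition used in Bregman extragradient methods. Let $p>2$, and let $E$ be a separable, $p$-uniformly convex and uniformly smooth Banach space. Among the equivalent norms obeying a fixed $p$-convexity inequality, a typical norm in the sense of Baire category is uniformly smooth and has the following property. If a continuous pseudomonotone equilibrium bifunction, convex in its second variable, satisfies the condition on a closed convex set with nonempty interior, then it has a quasiconvex potential, and its equilibrium problem is a minimization problem. For the same norms, in dimension at least two, every operator satisfying the condition on the whole space has the form $b+\lambda(\|x\|)J_px$. For $L_p[0,1]$ with its usual norm, we determine all operators satisfying the condition on the whole space, and we show that bifunctions as above have potentials when they are also weakly sequentially continuous.

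2020 *Mathematics Subject Classification.* 47J20, 47H05, 46B20, 90C33.

*Key words and phrases.* Bregman distance, Δ-Lipschitz-type condition, equilibrium problem, typical norm, rank-one theorem.

## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space $E$, and let $f\colon C\times C\to\mathbb R$ vanish on the diagonal. For a convex set $D\subseteq C$, the equilibrium problem on $D$ is

$$\text{find } x^*\in D \text{ such that } f(x^*,y)\ge0,\quad\forall\,y\in D.$$

We write $\mathrm{EP}(f,D)$ for its solution set. The choice $f(x,y)=\varphi(y)-\varphi(x)$ gives minimization of $\varphi$. The choice $f(x,y)=\langle y-x,Ax\rangle$ gives the variational inequality for $A\colon C\to E^*$. The multiple-sets split problem of Kim and Dinh [10] couples finitely many such problems through a bounded linear operator.

Extragradient methods for these problems commonly assume a three-point inequality, which goes back to Mastroeni [11]. Jouymandi and Moradlou [9] adapted it to Banach spaces. For the Bregman distance $\Delta$ of $\|\cdot\|^p/p$ in a $p$-uniformly convex and uniformly smooth space, Moradlou, Jouymandi and Akhavan Ghassabzade [12] use the Δ-Lipschitz-type condition

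$$f(x,z)\le f(x,y)+f(y,z)+c\,\Delta(x,y)+c\,\Delta(y,z),\quad\forall\,x,y,z\in C.\tag{1.1}$$

We have replaced their two constants by a common bound $c>0$. For an operator, (1.1) reads

$$\langle z-y,Ax-Ay\rangle\le c\,\Delta(x,y)+c\,\Delta(y,z),\quad\forall\,x,y,z\in C.\tag{1.2}$$

For general Bregman distances, (1.1) appears in Eskandani, Raeisi and Rassias [5]. Condition (1.2) is the relative Lipschitzness of Cohen, Sidford and Tian [4] and Stonyakin et al. [15]. It holds for Lipschitz operators when the distance comes from a strongly convex function, and for gradients of relatively smooth convex functions [4, Lemmas 1 and 2]. Jambulapati and Tian [8] compare it with Sherman's area convexity [14]. Vyas and Bullins [16] use circulation around triangles to show that particular operators fail a version of it.

When $p>2$, the function $\|\cdot\|^p$ is not strongly convex. The only example offered in [12] for general $p$ is assembled from the norm and its duality mapping. This raises a question: *does every such norm admit problems that satisfy (1.1) and are not minimization problems?*

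In this paper we show that, on separable spaces and for sets with nonempty interior, most norms admit none. For $p>2$, a typical $p$-uniformly convex norm is singular in the sense of Definition 2.3 (Theorem 3.8). For singular norms, the hypotheses of [12] force $f$ to have a potential: one function $\varphi$ satisfies $\mathrm{EP}(f,D)=\arg\min_D\varphi$ for every convex $D\subseteq C$ meeting the interior of $C$ (Theorem 3.9). Operators satisfying (1.2) are gradients in the interior of $C$, and have an explicit form there if $0\in C$ (Theorem 3.10). Section 4 treats the usual norm of $L_p[0,1]$.

Potentials are classically obtained from cyclic monotonicity [13]. Here they come from (1.1), and neither monotonicity nor differentiability of $f$ is assumed. The main step bounds the curl of a field associated with $f$ by the square root of the Hessian determinant of $\|\cdot\|^p/p$ on a plane. For smooth data this is akin to the Hessian criterion in [14]. Alberti's rank-one theorem [1] shows that the singular part of the Hessian contributes nothing to the bound. The category statement adapts theorems of Zamfirescu [17] and of Fabian, Zajíček and Zizler [7] to norms with a prescribed convexity inequality. We know of no earlier rigidity theorem for (1.1) or (1.2).

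## 2. Preliminaries

Let $p>2$ and $1/p+1/q=1$. For a function $g$ on $E$, put $\delta^2g(x,u)=g(x+u)+g(x-u)-2g(x)$. The space $E$ is $p$-uniformly convex if and only if, for some $\kappa>0$,

$$\delta^2(\|\cdot\|^p)(x,u)\ge\kappa\|u\|^p,\quad\forall\,x,u\in E;\tag{2.1}$$

see [3]. It is uniformly smooth if its modulus of smoothness satisfies $\rho(t)/t\to0$ as $t\downarrow 0$, or equivalently if $E^*$ is uniformly convex. In that case $h=\|\cdot\|^p/p$ is continuously Fréchet differentiable, and its derivative is the duality mapping $J=J_p$. We set

$$\Delta(x,y)=h(y)-h(x)-\langle y-x,Jx\rangle,\qquad S(x,y)=\Delta(x,y)+\Delta(y,x)=\langle y-x,Jy-Jx\rangle .$$

The letter $K$ denotes constants that may change from line to line.

**Lemma 2.1** (Alexandrov; see [6, Chapter 6]). *Let $g$ be convex on an open convex subset of $\mathbb R^d$. Then $\nabla g\in BV_{\rm loc}$, and $g$ has a second-order Taylor expansion at almost every point. The resulting Hessian $\nabla^2g$ is the density of the absolutely continuous part of the positive semidefinite measure $D^2g$.*

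**Lemma 2.2** ([1], [2, Chapter 3]). *Let $\Omega\subseteq\mathbb R^2$ be open and $\beta\in BV_{\rm loc}(\Omega;\mathbb R^2)$.*

(i) *The density of the singular part $D^s\beta$ with respect to $|D^s\beta|$ has rank one $|D^s\beta|$-almost everywhere.*

(ii) *On a Borel set of σ-finite $\mathcal H^1$ measure, $D\beta$ coincides with $(\beta^+-\beta^-)\otimes\nu\,\mathcal H^1$ restricted to the approximate jump points. At such a point $x_0$, the functions $a\mapsto\beta(x_0+ta)$ converge in $L^1_{\rm loc}$, as $t\downarrow0$, to $\beta^\pm$ on the half-planes $\{\pm a\cdot\nu>0\}$.*

**Definition 2.3.** A norm on $E$ is *singular* if there are finite dimensional subspaces $X_1\subseteq X_2\subseteq\cdots$ with dense union such that the restriction of the norm to each $X_j$ has zero Hessian almost everywhere.

By Fubini's theorem, a singular norm has zero Hessian almost everywhere on almost every translate, within $X_j$, of a given line or plane. On such a plane the chain rule gives $\det\nabla^2h=0$ almost everywhere.

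## 3. Rigidity of the Δ-Lipschitz-type condition

In this section $p>2$, the space $E$ is $p$-uniformly convex and uniformly smooth, and $C\subseteq E$ is closed and convex with nonempty interior $U$. We consider the following conditions on $f\colon C\times C\to\mathbb R$.

(A1) $f(x,x)=0$ for all $x$.

(A2) $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.

(A3) $f$ is jointly continuous.

(A4) $f(x,\cdot)$ is convex for all $x$.

(A5) $f$ satisfies (1.1).

These are the hypotheses of [12], except that we do not need subdifferentiability at boundary points. We call $f$ monotone if $f(x,y)+f(y,x)\le0$ for all $x,y$.

**Definition 3.1.** A *potential* of $f$ is a lower semicontinuous quasiconvex function $\varphi\colon C\to(-\infty,+\infty]$, locally Lipschitz on $U$, such that:

(P1) for $x\in U$, the Clarke subdifferential of $\varphi$ at $x$ is contained in the subdifferential of $f(x,\cdot)$ at $x$;

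(P2) $\mathrm{EP}(f,D)=\arg\min_D\varphi$ for every convex $D\subseteq C$ that meets $U$.

**Example 3.2.** Let $\varphi$ be convex and continuous. Then $f(x,y)=\max\{\varphi(y)-\varphi(x),\,\tfrac12(\varphi(y)-\varphi(x))\}$ satisfies (A1)–(A5) for every norm. Thus the hypotheses allow $f$ to be nonmonotone, and allow $f(x,\cdot)$ to be nondifferentiable at $x$ throughout an open set.

For $x\in U$ and $u\in E$, define

$$F(x,u)=\lim_{t\downarrow0}\frac{f(x,x+tu)}t,\qquad G(x,u)=F(x,u)^+-F(x,-u)^+,$$

where $a^+=\max\{a,0\}$. The difference quotients decrease as $t\downarrow0$, so $F$ is upper semicontinuous. It is sublinear in $u$. By (A3) and (A4), the functions $f(x,\cdot)$ are locally uniformly Lipschitz near the diagonal, so $|F(x,u)|\le K\|u\|$ locally in $x$. The function $G$ is odd in $u$, and

$$-F(x,-u)\le G(x,u)\le F(x,u).\tag{3.1}$$

For $x,y\in U$ and $x_t=x+t(y-x)$, put

$$\bar f(x,y)=\int_0^1F(x_t,y-x)\,dt,\qquad\gamma(x,y)=\int_0^1G(x_t,y-x)\,dt.$$

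Then $\gamma$ is antisymmetric and additive under subdivision of segments. It does not change under equivalent renorming. The next three lemmas use only the restriction of $f$ to $U\times U$.

**Lemma 3.3.** *Assume* (A1) *and* (A3)–(A5). *Then $\gamma$ is continuous on $U\times U$, and*

$$F(x,y-x)\le f(x,y)\le\bar f(x,y)+cS(x,y),\quad\forall\,x,y\in U.\tag{3.2}$$

*Proof.* The first inequality follows from convexity. Let $u=y-x$, and note that

$$S(x_s,x_t)=(t-s)\langle u,Jx_t-Jx_s\rangle.\tag{3.3}$$

Bisect $[x,y]$ repeatedly and apply (1.1) at each bisection. By (3.3), the errors at stage $j$ sum to at most $c2^{-j}S(x,y)$. Hence, for a small fixed $s>0$ and $n=2^k\ge1/s$,

$$f(x,y)-cS(x,y)\le\sum_{i=0}^{n-1}f(x_{i/n},x_{(i+1)/n})\le\frac1n\sum_{i=0}^{n-1}\frac{f(x_{i/n},x_{i/n+s})}s.$$

Letting $k\to\infty$ and then $s\downarrow0$ proves (3.2).

Now put $\Gamma(x,y)=\int_0^1F(x_t,u)^+dt$ and $\Gamma_s(x,y)=s^{-1}\int_0^1f(x_t,x_{t+s})^+dt$. By (3.2) and (3.3),

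$$\Gamma\le\Gamma_s\le\int_0^{1+s}F(x_t,u)^+dt+c\int_0^1\langle u,Jx_{t+s}-Jx_t\rangle\,dt=\Gamma+O(s),$$

locally uniformly in $(x,y)$. Each $\Gamma_s$ is continuous. Therefore $\Gamma$ is continuous, and so is $\gamma(x,y)=\Gamma(x,y)-\Gamma(y,x)$. □

**Lemma 3.4.** *Assume* (A1) *and* (A3)–(A5). *Assume also either* (A2) *or that $F(x,\cdot)$ is linear for all $x\in U$. Let $\Omega$ be the intersection of $U$ with an affine plane, identified with $\mathbb R^2$. Then there is $\beta\in L^\infty_{\rm loc}(\Omega;\mathbb R^2)$ such that $G(x,u)=\beta(x)\cdot u$ for almost every $x\in\Omega$ and all $u\in\mathbb R^2$. Moreover, there is a line $\Lambda$ such that on $\Omega\setminus\Lambda$ the distributional curl of $\beta$ is a function satisfying*

$$|\operatorname{curl}\beta|\le9c\sqrt{\det\nabla^2(h|_\Omega)}\quad\text{almost everywhere}.\tag{3.4}$$

*Proof.* We first assume (A2). All points and vectors below lie in the plane.

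*Step 1: the field $\beta$.* Let $T(x)\subset\mathbb R^2$ be the compact convex set with support function $F(x,\cdot)$. Let $\Sigma$ be the set of $x$ such that $F(x,u)>0$ and $F(x,-u)>0$ for some $u$. It is the union of countably many sets

$$\Sigma_B=\{x:F(x,u)>0\text{ and }F(x,-u)>0\text{ for all }u\in B\},$$

where $B$ ranges over discs with rational center and radius. Two points $x,y\in\Sigma_B$ cannot differ by a positive multiple of a vector in $B$, since then $f(x,y)>0$ and $f(y,x)>0$. Thus each $\Sigma_B$ lies in a Lipschitz graph.

For $x\notin\Sigma$, any two nonzero elements of $T(x)$ are positively proportional. Let $\beta(x)$ be the longest element of $T(x)$. Then $F(x,u)^+=(\beta(x)\cdot u)^+$ and $G(x,u)=\beta(x)\cdot u$. In particular, $\beta$ is measurable and locally bounded.

Let $Z=\mathrm{EP}(f,\Omega)=\{x\in\Omega:0\in T(x)\}$. Minty's argument gives

$$Z=\{x\in\Omega:f(y,x)\le0\text{ for all }y\in\Omega\}.\tag{3.5}$$

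Indeed, one inclusion is (A2). For the other, use $0=f(x_t,x_t)\le(1-t)f(x_t,x)+tf(x_t,y)\le tf(x_t,y)$, divide by $t$ and let $t\downarrow0$. So $Z$ is convex and relatively closed. If it has empty interior, choose a line $\Lambda\supseteq Z$. Otherwise choose any line.

Call a vector $u$ *admissible* on an open set if $F(x,u)=\beta(x)\cdot u$ almost everywhere there. This holds if $F(x,-u)\le0$ on that set.

Every $x_0\in\Omega\setminus\Lambda$ has a neighborhood with two linearly independent admissible vectors. If $x_0\notin Z$, then $F(x_0,-u)<0$ for some $u$, and this inequality is open in $(x_0,u)$. If $Z$ contains a disc centered at $y_0$, then (3.5) gives $F(x,y-x)\le0$ for all $x\in\Omega$ and all $y$ in that disc. Hence all vectors near $x_0-y_0$ are admissible near $x_0$. The same inequality shows that $\beta=0$ in the interior of $Z$.

*Step 2: bounded variation.* Define distributions $b(a,u)=\partial_a(\beta\cdot u)$ and $H[u]=\partial_u^2h$. If $u$ is admissible and $a$ is arbitrary, then, in the sense of distributions in $x$ as $t\downarrow0$,

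$$\begin{aligned}
\bar f(x+ta,x+ta+tu)&=t\,\beta\cdot u+t^2b(a+\tfrac u2,u)+o(t^2),\\
f(x+ta,x+ta+tu)-f(x,x+tu)&=t^2b(a,u)+o(t^2),\\
S(x+ta,x+ta+tu)&=t^2H[u]+o(t^2).
\end{aligned}\tag{3.6}$$

To see this, move the translations onto the test function and expand it. The second formula also uses the locally bounded convergence $f(x,x+tu)/t\to F(x,u)$. The third holds for every $u$.

Let $u,v$ be admissible, and put $y=x+tu$ and $z=y+tv$. Since $\beta(x)\in T(x)$, inequalities (1.1) and (3.2) give

$$t\,\beta(x)\cdot(u+v)\le f(x,z)\le\bar f(x,y)+\bar f(y,z)+2cS(x,y)+2cS(y,z).$$

After substituting (3.6), the terms of order $t$ cancel and we obtain

$$0\le\tfrac12b(u,u)+b(u,v)+\tfrac12b(v,v)+2cH[u]+2cH[v].$$

A nonnegative distribution is a measure. Taking $v=u$ shows that $b(u,u)$ is a signed measure, and it follows that $b(u,v)$ is one too. By Step 1, $\beta\in BV_{\rm loc}(\Omega\setminus\Lambda)$.

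*Step 3: the curl outside $\Sigma\cup Z$.* Let $u,v,w$ be admissible with $v+w=\eta u$ for some $\eta>0$. Put $y_1=x+tv$, $y_2=y_1+tu$ and $y_3=y_2+tw=x+t(1+\eta)u$. Convexity, two applications of (1.1), and (3.2) give

$$\begin{aligned}
f(x,x+tu)+t\eta F(x,u)\le f(x,y_3)&\le\bar f(x,y_1)+f(y_1,y_2)+\bar f(y_2,y_3)\\
&\quad+c\{2S(x,y_1)+S(y_1,y_2)+2S(y_2,y_3)+S(y_1,y_3)\}.
\end{aligned}$$

The terms of order $t$ cancel again, and (3.6) yields the inequality of measures

$$0\le b(v,u)+\tfrac12b(v,v)+b(u+v+\tfrac w2,w)+c\{2H[v]+H[u]+2H[w]+H[u+w]\}.\tag{3.7}$$

Let $\mu=|D\beta|+|D^2h|+\mathcal L^2$ on $\Omega\setminus\Lambda$. By the Besicovitch differentiation theorem, at $\mu$-almost every point the densities $\hat b$ and $\hat H$ of $b$ and $H$ exist as limits over shrinking discs. Fix such a point $x_0\notin\Sigma\cup Z$. Then $T(x_0)$ is a compact subset of an open ray $\{sn:s>0\}$ with $|n|=1$.

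Take $v_0\perp n$ and $u$ with $u\cdot n>0$, and set $v=v_0+\eta u/2$ and $w=-v_0+\eta u/2$. Each $a\in\{u,v,w\}$ satisfies $F(x_0,-a)<0$, so these vectors are admissible near $x_0$. Differentiate (3.7) at $x_0$ and then let $\eta\downarrow0$. The result is

$$\hat b(u,v_0)-\hat b(v_0,u)\le c\{4\hat H[v_0]+\hat H[u]+\hat H[u-v_0]\}\le c\{6\hat H[v_0]+3\hat H[u]\}.$$

The left side equals $\omega\det(u,v_0)$, where $\omega$ is the density of $\operatorname{curl}\beta$. Let $e\perp n$ be a unit vector, and take $v_0=\pm se$ and $u=(n+re)/s$. Taking the infimum over $s>0$ and $r\in\mathbb R$ gives

$$|\omega|\le2\sqrt{18}\,c\sqrt{\det\hat H}\le9c\sqrt{\det\hat H}.$$

By Lemma 2.1 and Lemma 2.2(i), applied to $\nabla h$, we have $\sqrt{\det\hat H}\,\mu=\sqrt{\det\nabla^2h}\,\mathcal L^2$. This proves the required bound for the part of $\operatorname{curl}\beta$ outside $\Sigma\cup Z$.

*Step 4: the curl on $\Sigma\cup Z$.* The field vanishes in the interior of $Z$, and $\Sigma\cup\partial Z$ lies in a Borel set of σ-finite length. By Lemma 2.2(ii), it suffices to prove that $\beta^+\cdot\tau=\beta^-\cdot\tau$ at each approximate jump point $x_0$, where $\tau\perp\nu$ is a unit vector.

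Fix $\varepsilon\in(0,1)$. For $|a-\varepsilon\nu|<\varepsilon$, put $x=x_0+ta$ and $y=x-2t\varepsilon\nu$. Apply (1.1) to $(x,y,x+t\tau)$. Its error terms are $o(t)$ because $h$ is $C^1$. The local Lipschitz bound in the second variable and (3.2) then give

$$tF(x,\tau)\le f(x,x+t\tau)\le\bar f(y,y+t\tau)+K\varepsilon t+o(t),$$

uniformly in $a$, with $K$ independent of $\varepsilon$. Take positive parts, divide by $t$, average over $a$ and let $t\downarrow0$. Since $F(\cdot,\tau)^+=(\beta\cdot\tau)^+$ almost everywhere, we obtain

$$(\beta^+\cdot\tau)^+\le(\beta^-\cdot\tau)^++K\varepsilon.$$

Let $\varepsilon\downarrow0$. The same argument applies with the two sides exchanged and with $-\tau$ in place of $\tau$. Hence $\beta^+\cdot\tau=\beta^-\cdot\tau$, which proves (3.4) under (A2).

Finally, if every $F(x,\cdot)$ is linear, define $\beta$ by $F(x,u)=\beta(x)\cdot u$. All vectors are then admissible on $\Omega$. Step 2 applies, and Step 3 applies at $\mu$-almost every point with an arbitrary unit vector $n$. □

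**Lemma 3.5.** *Under the hypotheses on $f$ in Lemma 3.4, if the norm is singular, then*

$$\gamma(x,y)+\gamma(y,z)+\gamma(z,x)=0,\quad\forall\,x,y,z\in U.\tag{3.8}$$

*Proof.* The identity is clear for collinear points. Consider a plane on which $\det\nabla^2h=0$ almost everywhere. On each of the convex components of $\Omega\setminus\Lambda$, Lemma 3.4 gives $\beta=\nabla\psi$ with $\psi$ locally Lipschitz. By Fubini's theorem and the continuity of $\gamma$, we have $\gamma(x,y)=\psi(y)-\psi(x)$ on that component.

By continuity, (3.8) holds for triangles in $\Omega$ lying on either closed side of $\Lambda$. Cutting along $\Lambda$ gives it for all triangles in $\Omega$. By the observation after Definition 2.3, triples lying in such planes are dense in $U^3$. The continuity of $\gamma$ completes the proof. □

**Lemma 3.6.** *If* (A1)–(A5) *and* (3.8) *hold, then $f$ has a potential $\varphi$ with $\varphi(y)-\varphi(x)=\gamma(x,y)$ on $U\times U$. If $f$ is monotone, then $\varphi$ is convex.*

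*Proof.* Fix $o\in U$ and put $\varphi=\gamma(o,\cdot)$ on $U$. By (3.8), $\varphi(y)-\varphi(x)=\gamma(x,y)$, so $\varphi$ is locally Lipschitz. By (3.1) and the upper semicontinuity of $F$, its Clarke directional derivative is at most $F$. This proves (P1).

Consider a segment $x_t=x+tu$ in $U$, and let $s<t$. If $G(x_s,u)>0$, then $f(x_s,x_t)>0$. By (A2), $F(x_t,-u)\le0$, and so $G(x_t,u)\ge0$. Thus $\varphi$ is quasiconvex. If $f$ is monotone, then

$$G(x_s,u)\le F(x_s,u)\le-F(x_t,-u)\le G(x_t,u),$$

so $\varphi$ is convex.

Extend $\varphi$ to $C$ by $\varphi(x)=\liminf_{U\ni x'\to x}\varphi(x')$. For $x\in C$, $w\in U$ and $x_t=x+t(w-x)$, we claim that

$$\varphi(x_t)\le\varphi(x)+\int_0^t\frac{f(x_s,w)}{1-s}\,ds,\qquad0<t<1.\tag{3.9}$$

For $x\in U$ this follows from (3.1) and the first inequality in (3.2). For boundary points, pass to the limit along a sequence realizing the lower limit. In particular $\varphi>-\infty$. The extension is lower semicontinuous and preserves quasiconvexity and convexity.

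Let $D\subseteq C$ be convex and meet $U$, and suppose $x\in\mathrm{EP}(f,D)$. For $w\in D\cap U$ and $0<t\le1$, (A2) gives $f(x_t,x)\le0$, so $G(x_t,w-x)\ge0$. Hence $\varphi(x_t)\le\varphi(w)$, and therefore $\varphi(x)\le\varphi(w)$. By (3.9), $\inf_D\varphi=\inf_{D\cap U}\varphi$, so $x$ minimizes $\varphi$ on $D$.

If instead $x\in D\setminus\mathrm{EP}(f,D)$, continuity gives $w\in D\cap U$ with $f(x,w)<0$. Then (3.9) gives $\varphi(x_t)<\varphi(x)$ for small $t$. This proves (P2). □

**Lemma 3.7.** *Let $0\in C$, and let $A\colon C\to E^*$ satisfy* (1.2). *If $y\in U$, $u\in E$ and $\Delta(y,y+tu)=o(t^2)$ as $t\to0$, then $\langle u,Ay-A0\rangle=0$.*

*Proof.* Let $z\in C$ and $t_k=k/n$. Apply (1.2) to $(t_{k-1}y,t_ky,t_kz)$ and divide by $t_k$:

$$\langle z-y,A(t_{k-1}y)-A(t_ky)\rangle\le\frac{c(p-1)}{2n^2}\,t_k^{p-3}\|y\|^p+c\,\Delta(y,z).$$

Since $p>2$, we have $\sum_{k=1}^nt_k^{p-3}\le Kn$. Summation gives

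$$\langle z-y,A0-Ay\rangle\le K\|y\|^p/n+cn\,\Delta(y,z).$$

Take $z=y+su/n$, multiply by $n$ and let $n\to\infty$. Then $s\langle u,A0-Ay\rangle\le K\|y\|^p$ for all $s\in\mathbb R$, which proves the claim. □

Let $\mathcal N_p$ be the set of equivalent norms $N$ on $E$ such that

$$\delta^2(N^p)(x,u)\ge\|u\|^p,\quad\forall\,x,u\in E,\tag{3.10}$$

with the metric $\sup_{\|x\|\le1}|N(x)-N'(x)|$. Taking $x=0$ gives $N\ge2^{-1/p}\|\cdot\|$, so $\mathcal N_p$ is complete. By (2.1), its members are $p$-uniformly convex, and every equivalent $p$-uniformly convex norm has a multiple in $\mathcal N_p$.

**Theorem 3.8.** *Let $p>2$, and let $E$ be separable, $p$-uniformly convex and uniformly smooth. Then the uniformly smooth singular norms contain a dense $G_\delta$ subset of $\mathcal N_p$. In particular, the norm of $E$ is a limit, uniformly on its unit ball, of $p$-uniformly convex, uniformly smooth singular norms.*

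*Proof.* For the density arguments, fix $N\in\mathcal N_p$ and $\varepsilon>0$, and choose $L_0$ such that

$$(1+\varepsilon)\|v\|^p+L_0\|w\|^p\ge\|v+w\|^p,\quad\forall\,v,w\in E.\tag{3.11}$$

*Step 1: uniform smoothness.* The quotient $\rho(t)/t$ is nondecreasing in $t$ and depends continuously on the norm. Hence the uniformly smooth norms form a $G_\delta$ set. For $L\ge L_0/\kappa$, define

$$N_L(x)^p=\inf_{v+w=x}\{(1+\varepsilon)N(v)^p+L\|w\|^p\}.$$

Averaging decompositions of $x+u$ and $x-u$, and using (2.1), (3.10) and (3.11), shows that $N_L\in\mathcal N_p$. Its dual norm is

$$\big((1+\varepsilon)^{1-q}N_*^q+L^{1-q}\|\cdot\|_*^q\big)^{1/q},$$

which is uniformly convex because $\|\cdot\|_*$ is. Thus $N_L$ is uniformly smooth. It tends to $N$ as $L\to\infty$ and then $\varepsilon\to0$.

*Step 2: open sets that force singularity.* Let $X$ be a finite dimensional subspace, with a Euclidean norm $|\cdot|$, orthonormal basis $(e_i)$ and unit ball $B_X$. Put

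$$W_k(N)=\Big\{x\in B_X:\sum_i\delta^2N(x,te_i)<t^2/k\text{ for some }0<t<1/k\Big\}.$$

Let $\mathcal O_{X,k}$ consist of the $N\in\mathcal N_p$ for which $B_X\setminus W_k(N)$ has volume less than $2^{-k}$. If $N_n\to N$, every point of $W_k(N)$ eventually belongs to $W_k(N_n)$. So $\mathcal O_{X,k}$ is open by Fatou's lemma.

If $N\in\bigcap_k\mathcal O_{X,k}$, almost every point of $B_X$ lies in $W_k(N)$ for all large $k$. By Lemma 2.1 and homogeneity, $\nabla^2(N|_X)$ has zero trace almost everywhere, and hence vanishes almost everywhere. By separability and Baire's theorem, it remains to show that each $\mathcal O_{X,k}$ is dense.

*Step 3: local replacements with small curvature.* Let $P$ be a bounded projection onto $X$, and put

$$M(x)^2=|Px|^2+\|x-Px\|^2,\qquad R(x)=|Px|^p+\|x-Px\|^p,\qquad g=(1+\varepsilon)N^p+\varepsilon M^p.$$

Then $\delta^2g(x,u)\ge(1+\varepsilon)\|u\|^p$, and $\delta^2R(x,u)\ge\kappa'\|u\|^p$ for some $\kappa'>0$.

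Let $Y=\{y\in X:g(y)=1\}$. For $y\in Y$ we have $M(y+w)^2=|y|^2+2y\cdot Pw+M(w)^2$. By convexity of $s\mapsto s^{p/2}$ and of $N^p$, there is a subgradient $p\ell_y$ of $g$ at $y$ such that

$$g(y+w)\ge1+p\ell_y(w)+a\|w\|^2,\quad\forall\,w\in E,\tag{3.12}$$

with $a>0$ independent of $y$. The functionals $\ell_y$ are uniformly bounded, and $\ell_y(y)=1$ by homogeneity. Define

$$Q_yx=x-\ell_y(x)y,\qquad g_y(x)=|\ell_y(x)|^p+LR(Q_yx),\qquad L=L_0/\kappa'.$$

We have $2=\delta^2g(0,y)\ge(1+\varepsilon)\|y\|^p$. The scalar Clarkson inequality and (3.11) therefore give

$$\delta^2g_y(x,u)\ge2|\ell_y(u)|^p+L_0\|Q_yu\|^p\ge\|u\|^p.\tag{3.13}$$

Since $p>2$, there is $r>0$ such that $LR(w)\le a\|w\|^2/2$ for $\|w\|\le r$. Let $V_y=\{x:\|Q_yx\|<r|\ell_y(x)|\}$. For $x\in V_y$ and $w=Q_yx/\ell_y(x)$, (3.12) gives

$$\frac{g_y(x)}{g(x)}\le\frac{1+a\|w\|^2/2}{1+a\|w\|^2}.\tag{3.14}$$

Let $0<\sigma\le1/4$. By compactness, there is a finite set $Y_\sigma\subseteq Y$ such that the open cones $\{x\in V_y:g_y(x)>(1-\sigma)g(x)\}$, $y\in Y_\sigma$, cover $X\setminus\{0\}$. Put

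$$\tilde g(x)=\max\big(\{(1-\sigma)g(x)\}\cup\{g_y(x):y\in Y_\sigma,\ x\in V_y\}\big).$$

By (3.14), $(1-\sigma)g\le\tilde g\le g$. If $g_y$ attains this maximum at $x$, then (3.14) also gives

$$a\|w\|^2\le4\sigma.\tag{3.15}$$

We take $\sigma$ small enough that this implies $\|w\|\le r/2$.

*Step 4: the convexity inequality is preserved.* There is $\theta>0$, independent of $y$ and $\sigma$, such that $x\pm u\in V_y$ whenever $x\neq0$, $\|Q_yx\|\le r|\ell_y(x)|/2$ and $\|u\|\le\theta\|x\|$.

Suppose $\|u\|\le\theta\|x\|$. The function attaining the maximum at $x$ is then at most $\tilde g$ at $x\pm u$. By (3.13), $\delta^2\tilde g(x,u)\ge\|u\|^p$, provided $(1-\sigma)(1+\varepsilon)\ge1$.

If $\|u\|>\theta\|x\|$, then for small $\sigma$,

$$\delta^2\tilde g(x,u)\ge\delta^2g(x,u)-\sigma\{g(x+u)+g(x-u)\}\ge(1+\varepsilon-K\sigma)\|u\|^p\ge\|u\|^p.$$

Thus $\tilde g$ is midpoint convex and locally bounded, hence convex. It is even and $p$-homogeneous, so $\tilde N=\tilde g^{1/p}$ belongs to $\mathcal N_p$.

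*Step 5: the Hessian is small.* At every $x\in X\setminus\{0\}$, some $g_y$ attains the maximum. On $X\cap V_y$,

$$g_y(x)^{1/p}=|\ell_y(x)|\,(1+L|w|^p)^{1/p},\qquad w=Q_yx/\ell_y(x).$$

This function is $C^2$ there, and its Hessian has norm at most $K|w|^{p-2}/|x|$. Two convex functions have equal Hessians almost everywhere on the set where they coincide. By (3.15),

$$|\nabla^2(\tilde N|_X)(x)|\le K\sigma^{(p-2)/2}/|x|\quad\text{almost everywhere},$$

with $K$ independent of $\sigma$. Hence $\tilde N\in\mathcal O_{X,k}$ for small $\sigma$. Choosing first $\varepsilon$ and then $\sigma$ small makes $\tilde N$ arbitrarily close to $N$. □

**Theorem 3.9.** *Suppose that the norm of $E$ is singular and that $C$ has nonempty interior. Then every bifunction satisfying* (A1)–(A5) *has a potential. If the bifunction is monotone, it has a convex potential.*

*Proof.* Combine Lemmas 3.5 and 3.6. □

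**Theorem 3.10.** *Suppose that the norm of $E$ is singular, that $C$ has nonempty interior $U$, and that $A\colon C\to E^*$ satisfies* (1.2).

(i) *On $U$, the operator $A$ is the derivative of a $C^1$ function.*

(ii) *If $0\in C$, then $Ax=A0+m(x)Jx$ on $U\setminus\{0\}$, where the real function $m$ is locally constant on the intersection of $U$ with each sphere centered at $0$.*

(iii) *If $C=E$ and $\dim E\ge2$, then $Ax=A0+\lambda(\|x\|)Jx$ for some real function $\lambda$.*

*Proof.* (i) For $y\in U$ and small $t>0$, (1.2) gives

$$t\|Ax-Ay\|\le c\,\Delta(x,y)+c\sup_{\|w\|=t}\Delta(y,y+w).$$

The last term is $o(t)$. Letting $x\to y$ and then $t\downarrow0$ shows that $A$ is continuous on $U$. The bifunction $\langle y-x,Ax\rangle$ has $F(x,u)=\langle u,Ax\rangle$, so Lemma 3.5 applies. Thus $A$ is the derivative of $\gamma(o,\cdot)$ for any $o\in U$.

(ii) Put $m(y)=\langle y,Ay-A0\rangle/\|y\|^p$. For almost every $y\in X_j\cap U$, every $u\in X_j\cap\ker Jy$ satisfies $\|y+tu\|=\|y\|+o(t^2)$, and hence $\Delta(y,y+tu)=o(t^2)$. By Lemma 3.7, the functional $Ay-A0-m(y)Jy$ vanishes on $X_j$ for these $y$. Continuity and density give $Ay=A0+m(y)Jy$ on $U\setminus\{0\}$.

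Fix $y_0\in U$ with $\|y_0\|=r>0$, and let $x,y$ be points of norm $r$ close to $y_0$. In (1.2), take $z=(1\pm\sqrt{\Delta(x,y)})\,y$. This gives $|\langle y,Ax-Ay\rangle|\le K\sqrt{\Delta(x,y)}$. Since $\langle y,Jx\rangle=r^p-\Delta(x,y)$, it follows that

$$|m(x)-m(y)|\le K\sqrt{\Delta(x,y)}.\tag{3.16}$$

Let $(z_t)_{0\le t\le1}$ be a segment close to $y_0$ on which $\psi(t)=\|z_t\|$ satisfies $\psi''=0$ almost everywhere. Put $v_t=rz_t/\psi(t)$. For $s<t$,

$$\Delta(v_s,v_t)=\frac{r^p}{\psi(t)}\{\psi(t)-\psi(s)-(t-s)\psi'(s)\}\le K(t-s)\{\psi'(t)-\psi'(s)\}.$$

Let $d_n$ be the step function equal to $n\{\psi'(k/n)-\psi'((k-1)/n)\}$ on the $k$th interval of the uniform partition of $[0,1]$. Summing (3.16) gives

$$|m(v_1)-m(v_0)|\le K\int_0^1\sqrt{d_n}.$$

The functions $\sqrt{d_n}$ are bounded in $L_2$ and tend to zero almost everywhere, so their integrals tend to zero. Thus $m(v_0)=m(v_1)$. Such segments are dense and $m$ is continuous, which proves (ii).

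(iii) Spheres are connected when $\dim E\ge2$. □

**Remark 3.11.** Suppose that both spaces in the multiple-sets split equilibrium problem of [12] carry singular norms, and that all the constraint sets have nonempty interior. By Theorem 3.9, each constituent problem is the minimization of its potential. By Theorem 3.8, this situation can be reached by an arbitrarily small change of the norms whenever the spaces are separable and $p>2$.

## 4. Illustrations in classical spaces

We use the standard estimates for the Bregman distance of $|\cdot|^p/p$ on a Euclidean space. With $\mathcal Ma=|a|^{p/2-1}a$ and constants depending only on $p>2$,

$$\Delta(a,b)\asymp|\mathcal Ma-\mathcal Mb|^2\asymp|b|^{p-2}|a-b|^2+|a-b|^p.\tag{4.1}$$

Let $\Psi$ be $C^1$ and positively homogeneous of degree $p-1$. Then $|\Psi a-\Psi b|\le K(|b|^{p-2}|a-b|+|a-b|^{p-1})$, and Young's inequality gives

$$|\Psi a-\Psi b|\,|d-b|\le K\{\Delta(a,b)+\Delta(b,d)\}.\tag{4.2}$$

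### 4.1. Finite dimensional case

**Example 4.1.** Let $\mathcal R$ be the rotation through a right angle in the Euclidean plane, and put $Ax=|x|^{p-2}(x+\varepsilon\mathcal Rx)$. By (4.2), $A$ satisfies (1.2). Taking $d=a$ in (4.2) also shows that $A$ is monotone for small $\varepsilon>0$. Its curl is $\varepsilon p|x|^{p-2}$, so it has no potential. Thus singularity cannot be dropped from Theorems 3.9 and 3.10. By Theorems 3.8 and 3.10, there are norms arbitrarily close to the Euclidean one for which this operator fails (1.2) on every ball and for every $c$.

The restriction $p>2$ is also necessary. For $p=2$ and any smooth 2-uniformly convex norm on the plane, $\Delta(x,y)\ge\tau|x-y|^2$ for some $\tau>0$. The monotone operator $\mathcal R$ then satisfies (1.2) and is not a gradient.

### 4.2. Infinite dimensional case

Let $L_p=L_p[0,1]$, $p>2$, carry its usual norm, so that $Jx=|x|^{p-2}x$. Applied pointwise, $\mathcal M$ is the Mazur map from $L_p$ onto $L_2$.

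**Theorem 4.2.** *An operator $A\colon L_p\to L_q$ satisfies* (1.2) *on $L_p$ for some $c$ if and only if*

$$Ax=A0+m_x\,|x|^{p-2}x,$$

*where $m_x\in L_\infty$, $\sup_x\|m_x\|_\infty<\infty$, and the map $\mathcal Mx\mapsto m_x\mathcal Mx$ is Lipschitz on $L_2$.*

*Proof.* We may assume $A0=0$. Suppose that (1.2) holds. If $u$ is supported in $\{y=0\}$, then $\Delta(y,y+tu)=|t|^p\|u\|^p/p$. By Lemma 3.7, $Ay=0$ almost everywhere on $\{y=0\}$, for every $y$.

For a measurable set $I$, apply (1.2) with $x=y-1_Iy$ and $z=y-1_I|y|\operatorname{sgn}(Ay)$. Since $Ax=0$ on $I$, we obtain

$$\int_I|y|\,|Ay|\le K\int_I|y|^p.$$

Hence $|Ay|\le K|y|^{p-1}$ almost everywhere. So $Ay=m_yJy$ with $m_y$ uniformly bounded in $L_\infty$.

Now consider any operator of this form, and put $\Theta(x,y)=\int|m_x-m_y|^2|y|^p$. We have

$$m_x\mathcal Mx-m_y\mathcal My=m_x(\mathcal Mx-\mathcal My)+(m_x-m_y)\mathcal My.$$

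By (4.1), the stated Lipschitz property is therefore equivalent to $\Theta\le K\Delta$. Likewise, $Ax-Ay=m_x(Jx-Jy)+(m_x-m_y)Jy$. By (4.2), condition (1.2) is equivalent to

$$\int(m_x-m_y)\,Jy\,(z-y)\le K\{\Delta(x,y)+\Delta(y,z)\}.\tag{4.3}$$

If $\Theta\le K\Delta$, then (4.3) follows from the Cauchy–Schwarz inequality and (4.1). Conversely, take $z=y+s(m_x-m_y)y$ in (4.3), with $0<s\le1$. The multipliers are bounded, so $\Delta(y,z)\le Ks^2\Theta(x,y)$. Hence $s\Theta\le K\Delta+Ks^2\Theta$, and a small fixed $s$ gives $\Theta\le K\Delta$. □

**Example 4.3.** Let $m(x)=\|x1_{[0,1/2]}\|^p/\|x\|^p$, with $m(0)=0$. By Theorem 4.2, both $mJ$ and $-mJ$ satisfy (1.2). Hence $A=(1+\varepsilon m)J$ satisfies (1.2), and taking $z=x$ in the inequality for $-mJ$ shows that $A$ is monotone for small $\varepsilon>0$. It is not a gradient: a primitive would be constant on spheres, which would force $m$ to be constant on spheres.

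Weak continuity of the bifunction is a customary assumption in convergence theorems; see [5, 10]. It restores rigidity.

**Theorem 4.4.** *Let $p>2$, and let $C\subseteq L_p[0,1]$ be closed and convex with nonempty interior. If $f$ satisfies* (A1)–(A5) *for the usual norm and is jointly weakly sequentially continuous, then $f$ has a potential. If $f$ is also monotone, it has a convex potential.*

*Proof.* For $0<\theta<1$, let $\chi_n$ be the indicator of $\bigcup_{k=0}^{n-1}[k/n,(k+\theta)/n)$. Then $\chi_n\to\theta$ weak* in $L_\infty$. Given $x,y,z$, put

$$y_n=\frac{1-\chi_n}{1-\theta}\,y,\qquad x_n=y_n+\frac{\chi_n}\theta(x-y),\qquad z_n=y_n+\frac{\chi_n}\theta(z-y).$$

These sequences converge weakly to $y$, $x$ and $z$, respectively. Moreover,

$$\|y_n-y\|^p\to\big(\theta+\theta^p(1-\theta)^{1-p}\big)\|y\|^p,\qquad\|x_n-y_n\|^p\to\theta^{1-p}\|x-y\|^p,$$

and similarly for $z_n-y_n$.

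Fix $y_0\in U$. Choose $\theta$ small, and then a small closed ball $V\subset U$ centered at $y_0$. For all $x,y,z\in V$, the three sequences eventually lie in $C$. Disjointness of supports gives

$$\Delta(x_n,y_n)=\frac1q\|x_n-y_n\|^p,\qquad\Delta(y_n,z_n)=\frac1p\|z_n-y_n\|^p.$$

Passing to the limit in (1.1), we find

$$f(x,z)\le f(x,y)+f(y,z)+c\,\theta^{1-p}\big(\|x-y\|^p+\|y-z\|^p\big),\quad\forall\,x,y,z\in V.$$

By Theorem 3.8, there is a uniformly smooth singular norm $N\in\mathcal N_p$ on $L_p$. By convexity and (3.10), its Bregman distance from $x$ to $y$ is at least

$$\frac1p\,\delta^2(N^p)\Big(\frac{x+y}2,\frac{y-x}2\Big)\ge\frac{\|x-y\|^p}{p\,2^p}.$$

So $f$ satisfies (A5) on $V$ for the norm $N$. By Lemma 3.5, (3.8) holds for all triangles near $y_0$. Since $y_0$ was arbitrary, subdivision gives (3.8) throughout $U$. Lemma 3.6 completes the proof. □

## 5. Conclusions

For $p>2$, the scope of the Δ-Lipschitz-type condition depends on the absolutely continuous curvature of the norm, which $p$-uniform convexity does not guarantee. For typical $p$-uniformly convex norms on a separable space, and on sets with nonempty interior, hypotheses (A1)–(A5) admit only problems with a potential. The same holds for weakly sequentially continuous bifunctions in $L_p[0,1]$ with its usual norm. Without weak continuity, $L_p[0,1]$ admits monotone operators that are not gradients, and Theorem 4.2 describes all operators satisfying the condition on that space. Our arguments do not cover nonseparable spaces or constraint sets with empty interior.
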